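\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Lipo}{{\rm Lip}_0(X,Y)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp bounds for Lipschitz functions on random sums]
{Sharp bounds for the action of Lipschitz functions on vector-valued random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Lipschitz functions, type, cotype, Banach--Mazur distance, random series}
\subjclass[2020]{Primary: 46B09, Secondary: 46B07, 46C15, 60B11}

\begin{abstract}
Let $X$ and $Y$ be nonzero real Banach spaces and let $(\g_j)_{j\ge1}$ be a standard Gaussian sequence. We show that the best constant $K$ such that
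$$\Big(\E\Big\|\sum_{j=1}^n\g_jf(x_j)\Big\|^2\Big)^{\frac12}\le K\|f\|_{\Lip}\Big(\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2\Big)^{\frac12}$$
for all Lipschitz maps $f:X\to Y$ with $f(0)=0$ is exactly the product of the Gaussian cotype $2$ constant of $X$ and the Gaussian type $2$ constant of $Y$. Van Neerven and Veraar had bounded the two factors separately when $\dim X=\infty$. If $X=Y$ and only their weaker inequality is assumed, in which each vector may be rescaled before $f$ is applied, then every subspace of dimension $n\ge3$ is within distance $cK\log\log n$ of a Hilbert space. The order $\log\log n$ is optimal. Finally, for i.i.d.\ nondegenerate symmetric coefficients, with no moment assumption, we determine all pairs $X,Y$ for which such maps preserve the almost sure convergence of random series.
\end{abstract}

\maketitle

All Banach spaces below are real and, unless stated otherwise, nonzero. We write $\Lipo$ for the Lipschitz maps $f:X\to Y$ that vanish at $0$, and $\|f\|_\Lip$ for the Lipschitz constant. We call $f$ \emph{radial} if $f(x)$ depends only on $\|x\|$. With $(\g_j)_{j\ge1}$ a standard Gaussian sequence, put
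$$\|(x_j)\|_\g:=\Big(\E\Big\|\sum_j\g_jx_j\Big\|^2\Big)^{\frac12}.$$
The Gaussian cotype $2$ and type $2$ constants, possibly infinite, are denoted by $C_2^\g$ and $T_2^\g$. The letter $c$ stands for absolute constants.

Van Neerven and Veraar \cite[Theorem 1]{NV} studied the inequality
\begin{equation}\label{main}
\big\|\big(a_j^{-1}f(a_jx_j)\big)_{j=1}^n\big\|_\g\le K\|f\|_\Lip\,\big\|(x_j)_{j=1}^n\big\|_\g .
\end{equation}
For $\dim X=\infty$ they proved that if every finite sequence admits scalars $a_j>0$ for which \eqref{main} holds for all $f\in\Lipo$, then $C_2^\g(X)\le K$ and $T_2^\g(Y)\le\sqrt2K$. Conversely, \eqref{main} always holds with $K=C_2^\g(X)T_2^\g(Y)$. This leaves a quadratic gap. We first close it, in every dimension, when the scalars are fixed in advance; the basic case is $a_j=1$. Freely chosen scalars are the subject of Theorems \ref{thm:free} and \ref{thm:example}.

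\begin{theorem}\label{thm:exact}
Let $X$ and $Y$ be Banach spaces, let $(a_j)_{j\ge1}$ be a fixed sequence of positive scalars, and let $0<K<\infty$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] Whenever $x_1,\dots,x_n\in X$, $b_1,\dots,b_n>0$ and $f_1,\dots,f_n\in\Lipo$,
$$\big\|\big(b_j^{-1}f_j(b_jx_j)\big)\big\|_\g\le K\max_j\|f_j\|_\Lip\,\|(x_j)\|_\g .$$
\item[(ii)] Inequality \eqref{main} holds for all finite sequences in $X$ and all radial $f\in\Lipo$.
\item[(iii)] $C_2^\g(X)\,T_2^\g(Y)\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). As in \cite{NV}, (iii) implies (i) because $\|b_j^{-1}f_j(b_jx_j)\|\le\|f_j\|_\Lip\|x_j\|$.

(ii)$\Rightarrow$(iii): Let $\rho>1$. Call a bounded set $\Theta\subseteq(0,\infty)$ \emph{$\rho$-lacunary} if $t\ge\rho s$ whenever $s<t$ belong to $\Theta$. For such a set and unit vectors $(v_t)_{t\in\Theta}$ in $Y$ there is a radial $f\in\Lipo$ with
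\begin{equation}\label{radial}
f(x)=tv_t\quad\text{if }\|x\|=t\in\Theta,\qquad \|f\|_\Lip\le\frac{\rho+1}{\rho-1}.
\end{equation}
Indeed, interpolate affinely in $\|x\|$ between consecutive points of $\Theta\cup\{0\}$, and continue by a constant beyond the largest one. The slope between $s$ and $t$ is at most $(t+s)/(t-s)$.

Take finitely many nonzero vectors $u_i\in X$ and $y_k\in Y$ with $\sum_i\|u_i\|^2=\sum_k\|y_k\|^2=1$. For a finite set $I$ of indices let $m(I)=\sum_{j\in I}a_j^{-2}$. If $\sum_ja_j^{-2}=\infty$, then beyond any given index there are sets with $m(I)$ arbitrarily large. Otherwise there are nonempty such sets with $m(I)$ arbitrarily small. In either case we can choose, one after another, disjoint nonempty finite sets $I_{ik}$ such that the numbers
$$t_{ik}:=m(I_{ik})^{-\frac12}\|u_i\|\,\|y_k\|$$
are distinct and form a $\rho$-lacunary set. Take $f$ from \eqref{radial} with $v_{t_{ik}}=y_k/\|y_k\|$. Put
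$$x_j:=a_j^{-1}m(I_{ik})^{-\frac12}\|y_k\|\,u_i\qquad(j\in I_{ik}),$$
and $x_j:=0$ for all other $j$. Then $\|a_jx_j\|=t_{ik}$ for $j\in I_{ik}$. The variables $\g_{ik}:=m(I_{ik})^{-1/2}\sum_{j\in I_{ik}}a_j^{-1}\g_j$ are independent standard Gaussians, and
\begin{equation}\label{array}
\begin{aligned}
\sum_j\g_jx_j&=\sum_i\Big(\sum_k\|y_k\|\g_{ik}\Big)u_i,\\
\sum_j\g_ja_j^{-1}f(a_jx_j)&=\sum_k\Big(\sum_i\|u_i\|\g_{ik}\Big)y_k.
\end{aligned}
\end{equation}
In each line the inner sums are again independent standard Gaussians. Applying (ii) and letting $\rho\to\infty$, we get $\|(y_k)\|_\g\le K\|(u_i)\|_\g$. The supremum of $\|(y_k)\|_\g$ is $T_2^\g(Y)$, and the infimum of $\|(u_i)\|_\g$ is $1/C_2^\g(X)$.
\end{proof}

Let $d_X$ be the Banach--Mazur distance from $X$ to a Hilbert space. Kwapie\'n's theorem \cite{Kw} gives $d_X\le C_2^\g(X)T_2^\g(X)$. So for $X=Y$ and fixed scalars we obtain $d_X\le K$, in place of the bound $\sqrt2K^2$ that follows from \cite{NV}. In particular, $K=1$ characterizes Hilbert spaces isometrically.

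We turn to the weakest hypothesis considered in \cite{NV}. Let $K_*(X,Y)$ be the infimum of all $K$ such that for every $f\in\Lipo$ and every finite sequence in $X$, inequality \eqref{main} holds for \emph{some} scalars $a_j>0$. For $\dim X=\infty$, \cite[Theorem 2]{NV} gives $C_2^\g(X)\le K_*(X,Y)$ and $T_2^\g(Y)\le(1+2\sqrt2)K_*(X,Y)$. The resulting bound for $d_X$ is again quadratic.

\begin{theorem}\label{thm:free}
Let $X$ and $Y$ be Banach spaces.
\begin{enumerate}
\item[(a)] Every subspace $E$ of $X$ of finite dimension $n\ge3$ satisfies
$$d_E\le c\,K_*(X,X)\log\log n .$$
\item[(b)] If $\dim X=\infty$, then $T_2^\g(Y)\le\sqrt2\,K_*(X,Y)$. The constant $\sqrt2$ cannot be lowered, even for $X=l^2$ and scalars that do not depend on $f$.
\end{enumerate}
\end{theorem}

We need some standard facts about Gaussian sums; see \cite[Chapter 12]{DJT}. For a random vector $z$ on a finite probability space with weights $p_\omega$, put
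$$\ell(z):=\|(p_\omega^{1/2}z(\omega))_\omega\|_\g .$$
This is a norm in $z$. It equals the $L^2$-norm of a centred Gaussian vector with covariance $\E z\otimes z$, and it increases with this covariance. If $z$ takes its values in a subspace $F$, then $\ell(z)\le T_2^\g(F)\|z\|_{L^2}$. Also, $\|(\sum_\alpha A_{\alpha i}x_\alpha)_i\|_\g\le\|A\|\,\|(x_\alpha)\|_\g$ for every scalar matrix $A$.

\begin{proof}
If $f$ is positively homogeneous, the scalars in \eqref{main} cancel, and so
\begin{equation}\label{hom}
\|(f(x_j))\|_\g\le K_*(X,Y)\|f\|_\Lip\|(x_j)\|_\g .
\end{equation}
Following \cite{NV}, we build such maps on disjoint sectors, though by a different formula. Suppose that $w_1,\dots,w_M\in X$, $M\ge2$, and $\Lambda>0$ satisfy
\begin{equation}\label{sep}
\Lambda\|sw_\alpha-tw_\beta\|\ge s+t\qquad(s,t\ge0,\ \alpha\ne\beta).
\end{equation}
Define
$$\varphi_\alpha(x):=\sup_{t\ge0}\big(t-\Lambda\|x-tw_\alpha\|\big)_+ .$$
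Since $\Lambda\|w_\alpha\|\ge1$, we have $\varphi_\alpha(0)=0$ and $\varphi_\alpha(w_\alpha)=1$. Each $\varphi_\alpha$ is $\Lambda$-Lipschitz and positively homogeneous. If $\varphi_\alpha(x)>0$ and $\varphi_\beta(x')>0$ with $\alpha\ne\beta$, then \eqref{sep} and the triangle inequality give $\varphi_\alpha(x)+\varphi_\beta(x')\le\Lambda\|x-x'\|$. In particular, at most one $\varphi_\alpha$ is nonzero at any point. Hence for any $y_1,\dots,y_M\in Y$ the positively homogeneous map $f=\sum_\alpha\varphi_\alpha y_\alpha$ satisfies
\begin{equation}\label{star}
f(w_\alpha)=y_\alpha,\qquad\|f\|_\Lip\le\Lambda\max_\alpha\|y_\alpha\| .
\end{equation}

(a): Write $D=d_E$ and $K=K_*(X,X)$. Taking $f$ to be the identity shows that $K\ge1$. Choose a Euclidean norm on $E$ with $|z|\le\|z\|\le D|z|$. By Ader's decomposition (\cite{Ad}; in all dimensions, \cite[Theorem 1.2]{GK}) there are finitely valued random vectors $x,y$ in $E$ such that
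$$|x|=\|x\|=1,\qquad |y|=1,\quad\|y\|=D,\qquad\E x\otimes x=\E y\otimes y=:\Sigma .$$
We may take them symmetric. A norming functional of $y$ has Euclidean norm at most $D$ and takes the value $D$ at $y$, so it equals $D\ip y\cdot$. Thus
\begin{equation}\label{contact}
D|\ip yz|\le\|z\|\qquad(z\in E).
\end{equation}
The plan is to form many separated vectors from $y$ and to map them to samples of $x$.

\emph{Step 1: choice of a spectral block.}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. Their sum is $1$. Divide the indices into the blocks $\{1,2\}$, numbered $k=0$, and $(2^{2^{k-1}},2^{2^k}]$ for $k\ge1$. The number $\nu$ of nonempty blocks is at most $c\log\log n$. Some block $J$, with number $k$, satisfies
$$\e:=\sum_{i\in J}\lambda_i\ge\frac1{2\nu}+2^{-k-2},$$
since the right-hand sides add up to less than $1$. It suffices to prove that $D\e\le cK$.

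Let $Q$ be the orthogonal projection onto the span of $(e_i)_{i\in J}$. Put
$$m=2^{2^{k-1}},\qquad r=|J|\le m^2,\qquad g=\|(\lambda_i^{1/2}e_i)_{i\in J}\|_\g .$$
From $\lambda_ie_i=\E\ip x{e_i}x$ we get $\|e_i\|\le\lambda_i^{-1/2}$. By \eqref{contact},
$$D\e=D\,\E\ip y{Qy}\le\E\|Qy\|\le\sum_{i\in J}\lambda_i^{1/2}\|e_i\|\le m^2 .$$
We may therefore assume that $m$ exceeds any given absolute constant. Note that $\e\ge1/(8\log_2m)$ and that $\lambda_i\le1/m$ for $i\in J$.

\emph{Step 2: separated vectors.}
The function $|Qy|^2\one_{\{|Qy|^2\ge\e/2\}}$ has mean at least $\e/2$. Normalize it to a probability density, and let $v$ have the law of $Qy/|Qy|$ under this density. Then $v$ is symmetric, $|v|=1$, and for large $m$
$$\E v\otimes v\le\frac2\e\,Q\Sigma\le\delta I,\qquad\delta:=m^{-1/2}.$$
With $\Delta:=D\sqrt{\e/2}$, \eqref{contact} gives
\begin{equation}\label{contact2}
\Delta|\ip vz|\le\|z\|\qquad(z\in Q(E)).
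\end{equation}

Let $h=2^{16}$, let $w=v_1+\dots+v_h$ be a sum of independent copies of $v$, and put $\Gamma=\E w\otimes w\le(2h/\e)Q\Sigma$. Take $N=m^5$ independent copies $w_\alpha$ of $w$. Call $\alpha$ \emph{good} if
$$\tfrac12h\le|w_\alpha|^2\le2h\quad\text{and}\quad|\Gamma^{-1/2}w_\alpha|^2\le16r,$$
the inverse being taken on the range of $\Gamma$. We make three observations.

First, $\E(|w|^2-h)^2=2h(h-1)\E\ip{v_1}{v_2}^2\le2h^2\delta$ and $\E|\Gamma^{-1/2}w|^2\le r$. So an index fails to be good with probability at most $8\delta+\frac1{16}\le\frac18$. With probability at least $\frac34$, at least half of the indices are good.

Second, fix $u\in E$ with $|u|^2\le2h$. The events $|\ip{v_i}u|>\frac18$ are independent, and each has probability at most $128h\delta$. The probability that at least $22$ of them occur is at most $\binom h{22}(128h\delta)^{22}=cm^{-11}$. If fewer occur, then $|\ip wu|\le\frac18h+22\sqrt{2h}\le\frac14h$. There are at most $m^{10}$ pairs of indices. Hence, with probability at least $1-c/m$, all distinct good $\alpha,\beta$ satisfy $|\ip{w_\alpha}{w_\beta}|\le\frac14h$.

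Third, let $\theta_\alpha=\Gamma^{-1/2}w_\alpha$ if $\alpha$ is good, and $\theta_\alpha=0$ otherwise. Then $\E\theta_1\otimes\theta_1\le I$, and in the Hilbert--Schmidt norm
\begin{equation}\label{HS}
\E\Big\|\frac1N\sum_\alpha\theta_\alpha\otimes\theta_\alpha-\E\theta_1\otimes\theta_1\Big\|_{HS}^2\le\frac{\E|\theta_1|^4}N\le\frac{16r^2}N\le\frac{16}m .
\end{equation}
So with probability at least $1-16/m$ we have $\sum_{\alpha\text{ good}}w_\alpha\otimes w_\alpha\le2N\Gamma$.

Fix an outcome with all three properties, and relabel the good vectors as $w_1,\dots,w_M$, where $M\ge N/2$. Comparing covariances, we find
\begin{equation}\label{upper}
\|(w_\alpha)\|_\g\le\sqrt{8hM/\e}\;g .
\end{equation}
For $\alpha\ne\beta$ and $s\ge t\ge0$, apply \eqref{contact2} to the $h$ summands of $w_\alpha$. This gives
$$\|sw_\alpha-tw_\beta\|\ge\frac\Delta h\ip{w_\alpha}{sw_\alpha-tw_\beta}\ge\Delta\Big(\frac s2-\frac t4\Big)\ge\frac\Delta8(s+t).$$
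Thus \eqref{sep} holds with $\Lambda=8/\Delta$.

\emph{Step 3: target vectors.}
This step is a sampling argument in the manner of Maurey's empirical method. That few vectors suffice in estimates of this kind goes back to Tomczak-Jaegermann \cite{TJ}.

Let $\eta=(\lambda_i^{-1/2}\ip x{e_i})_{i\in J}\in\R^r$. Then $\E\eta\otimes\eta=I$ and $\E\eta_ix=\lambda_i^{1/2}e_i$. The function $\rho=\frac12(1+|\eta|^2/r)$ is a probability density. Let $(x_\alpha,\eta_\alpha)$, $1\le\alpha\le M$, be independent, each with the law of $\rho^{-1/2}(x,\eta)$ under this density. These pairs have the same second moments as $(x,\eta)$, and they satisfy $\|x_\alpha\|\le\sqrt2$ and $|\eta_\alpha|^2\le2r$. Let $A$ be the matrix with rows $\eta_\alpha$. Computing as in \eqref{HS}, we get $\E\|A\|^2\le M+\sqrt{2r^2M}\le2M$. By Jensen's inequality,
$$Mg=\Big\|\Big(\E\sum_\alpha A_{\alpha i}x_\alpha\Big)_{i\in J}\Big\|_\g\le\E\big(\|A\|\,\|(x_\alpha)\|_\g\big).$$
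So some outcome satisfies $\|(x_\alpha)\|_\g\ge\sqrt{M/2}\;g$.

Use \eqref{star} to map each $w_\alpha$ to $x_\alpha$. By \eqref{hom} and \eqref{upper},
$$\sqrt{M/2}\;g\le K\cdot\frac{8\sqrt2}\Delta\cdot\sqrt{8hM/\e}\;g .$$
This says that $D\e\le64\sqrt h\,K$, and (a) follows.

(b): Let $y_1,\dots,y_n\in Y$ be nonzero, $n\ge2$, and let $\e>0$. Dvoretzky's theorem \cite[Chapter 19]{DJT} provides $w_1,\dots,w_n\in X$ with $\|b\|_2\le\|\sum_jb_jw_j\|\le(1+\e)\|b\|_2$ for all $b\in\R^n$. These vectors satisfy \eqref{sep} with $\Lambda=\sqrt2$. Map $w_j$ to $y_j/\|y_j\|$ by \eqref{star}, and apply \eqref{hom} to the vectors $\|y_j\|w_j$. We obtain $T_2^\g(Y)\le\sqrt2(1+\e)K_*(X,Y)$.

For optimality take $X=l^2$ and $Y=l^1_n$. The unit vector basis shows that $T_2^\g(Y)\ge\sqrt{2n/\pi}$. Let $\|f\|_\Lip=1$, let $x_j\ne0$ satisfy $\sum_j\|x_j\|^2=1$, and put $a_j=1/\|x_j\|$. The left side of \eqref{main} is $\ell(\eta)$, where $\eta=f(z)$ and $z=x_j/\|x_j\|$ with probability $\|x_j\|^2$. Since $\|\eta\|_1\le1$, the Gaussian Poincar\'e inequality gives
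$$\ell(\eta)\le1+\sqrt{2/\pi}\,\sum_{i=1}^n\|\eta_i\|_{L^2}.$$

Fix $0<\delta<1$. Since $\sum_i\PP(|\eta_i|>\delta)\le1/\delta$, the set $B$ of all $i$ with $\PP(|\eta_i|>\delta)>\delta^4$ has at most $\delta^{-5}$ elements. The $l^1$-valued vector $\zeta=((|\eta_i|-\delta)_+)_{i\notin B}$ is a $1$-Lipschitz function of $z$. For an independent copy $(z',\zeta')$, the supports of $\zeta$ and $\zeta'$ meet with probability at most $\delta^3$.

Let $t=(2-2\delta)^{-1/2}$. Suppose that $\PP(\|\zeta\|_1>t)\ge\delta$. After conditioning both copies on this event we would have
$$2=4t^2(1-\delta)<\E\|\zeta-\zeta'\|_1^2\le\E\|z-z'\|^2\le2,$$
which is impossible. Hence $\E\|\zeta\|_1^2\le t^2+\delta$. Since $\eta_i^2\le\zeta_i^2+2\delta|\eta_i|$ for $i\notin B$, we conclude that
$$\sum_{i=1}^n\|\eta_i\|_{L^2}\le\delta^{-5}+\sqrt{n(t^2+3\delta)} .$$
As $\delta$ is arbitrary, \eqref{main} holds for these scalars with $K=(1+o(1))\sqrt{n/\pi}$ as $n\to\infty$.
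\end{proof}

In view of Theorem \ref{thm:exact} one might expect the factor $\log\log n$ to be removable. It is not.

\begin{theorem}\label{thm:example}
For every sufficiently large integer $N$ there is a finite-dimensional space $E$ with
$$\log\log\dim E\le cN,\qquad d_E\ge\tfrac12N4^N,$$
and with the following property. Let $X=E\oplus_1H$, where $H$ is a Hilbert space or $\{0\}$. Then \eqref{main} holds for all $f\in{\rm Lip}_0(X,X)$ and all nonzero $x_j\in X$, with $a_j=1/\|x_j\|$ and $K=c4^N$.
\end{theorem}

\begin{proof}
For $0\le k\le N$ define $n_k$ and $p_k$ by
$$\log_2n_k=512^{N+k},\qquad n_k^{\frac1{p_k}-\frac12}=2^{N+k}.$$
For large $N$ we have $\frac32\le p_k<2$, and $s^{1/p_k-1/2}\le2$ whenever $1\le s\le256^N$. Let $U_k$ be the symmetric orthogonal Walsh matrix of order $n_k$. Its entries are $\pm n_k^{-1/2}$, so the Riesz--Thorin theorem gives
\begin{equation}\label{HY}
\|U_kv\|_4\le\|U_kv\|_{p_k'}\le2^{-N-k}\|v\|_{p_k}.
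\end{equation}
On $E=\R^{n_1}\oplus\dots\oplus\R^{n_N}$ define
$$\|z\|_\circ=\inf_{z=a+b}\Big(\sum_{k=1}^N\|a_k\|_{p_k}+\max_k\|b_k\|_1\Big),\qquad
\|z\|=\|z\|_\circ+4^N\sum_{k=1}^N\|U_kz_k\|_4 .$$
The first expression is a lattice norm, and $\max_k\|z_k\|_{p_k}\le\|z\|_\circ\le\sum_k\|z_k\|_{p_k}$. The second is the norm of $E$.

\emph{Step 1: the distance.}
Let the blocks $x_k$ of $x$ be independent and uniformly distributed over the signed coordinate vectors. Put $y=(U_kx_k)_k$. Then $\|x\|\le1+4^N\sum_kn_k^{-1/4}\le2$ and $\|y\|\ge N4^N$. The vectors $x$ and $y$ have the same covariance, hence the same mean square in any Euclidean norm. Therefore $d_E\ge\frac12N4^N$.

\emph{Step 2: the type of small subspaces.}
By a theorem of Lewis \cite{Le}, a $d$-dimensional subspace of $l^p$ is within distance $d^{|1/p-1/2|}$ of a Hilbert space. Moreover $T_2^\g(l^4)\le2$. Treating each term of the norm separately, we obtain for every subspace $F$ of $X$
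$$T_2^\g(F)\le1+2N+\sum_{k=1}^N\min\{\dim F,n_k\}^{\frac1{p_k}-\frac12}.$$
The $k$th term is at most $2^{N+k}$. If $\dim F\le n_j^4$ and $k>j$, then $\dim F\le n_k^{1/128}$, and this term is at most $2^{N/64}$. Hence
\begin{equation}\label{type}
T_2^\g(X)\le c4^N,\qquad T_2^\g(F)\le c2^{N+j}\quad\text{if }\dim F\le n_j^4,\ 0\le j<N .
\end{equation}

\emph{Step 3: approximation on few rays.}
Let $z$ be a finitely valued random vector in $X$ with $\ell(z)\le1$. Its $H$-component has $L^2$-norm at most $1$. Let $\sigma\in E$ be the vector of $L^2$-norms of its coordinates in $E$. Jensen's inequality, applied to the coordinatewise modulus of the associated Gaussian vector, gives $\|\sigma\|_\circ\le\sqrt{\pi/2}<2$. In particular $\|\sigma_k\|_2\le\|\sigma_k\|_{p_k}\le2$. So the set $B$ of coordinates at which $\sigma$ exceeds $N^{-3}$ has at most $4N^7$ elements.

Split the $E$-component of $z$ as $z'+z''$, where $z'$ is its restriction to $B$. Split $\sigma$ in the same way, and put $g_k=\|\sigma_k''\|_{p_k}$. By Minkowski's inequality, $\E\|z''_k\|_{p_k}^2\le g_k^2$. Choose a decomposition $\sigma''=a+b$ for which the expression defining $\|\sigma''\|_\circ$ is at most $2$. By truncation we may assume that $0\le b\le\sigma''$. Then $\|b_k\|_{p_k}\le\|b_k\|_1^{1/p_k}\|b_k\|_\infty^{1-1/p_k}\le2/N$, and so
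\begin{equation}\label{sumg}
\sum_{k=1}^Ng_k\le4 .
\end{equation}

Let $v$ belong to the $k$th block, let $1\le s\le256^N$ be an integer, and write $p=p_k$. Obtain $S_sv$ by keeping $s$ coordinates of $U_kv$ of largest modulus and applying $U_k$ again. H\"older's inequality and \eqref{HY} give
$$\|S_sv\|_p\le2^{N+k}\|S_sv\|_2\le2^{N+k}s^{\frac1p-\frac12}\|U_kv\|_{p'}\le2\|v\|_p .$$
The discarded coordinates have modulus at most $s^{-1/p'}\|U_kv\|_{p'}$, so
$$\|U_k(v-S_sv)\|_4\le s^{\frac14-\frac1{p'}}\|U_kv\|_{p'}\le2s^{-\frac14}2^{-N-k}\|v\|_p .$$
Together with \eqref{HY}, these estimates yield
\begin{equation}\label{sparse}
\|v\|\le(1+2^{N-k})\|v\|_p,\qquad\|v-S_sv\|\le3\big(1+2^{N-k}s^{-\frac14}\big)\|v\|_p .
\end{equation}
By the first of them and Minkowski's inequality, $\|z\|_{L^2}\le c2^N$. For $0\le j<N$ put
$$u^j=z'+\sum_{1\le k\le j}S_{256^{j-k}}\,z_k''.$$
Using the second estimate in \eqref{sparse} for $k\le j$ and the first for $k>j$, we get
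\begin{equation}\label{error}
\|z-u^j\|_{L^2}\le c\Big(1+2^{N-j}\sum_{k=1}^N2^{-|k-j|}g_k\Big).
\end{equation}
In particular $\|u^j\|_{L^2}\le c2^N$.

The values of $u^j$ lie in a union of at most $\prod_{1\le k\le j}n_k^{256^{j-k}}\le n_j^2$ subspaces, each of dimension at most $R=4N^7+256^N$. For large $N$, the unit sphere of each of them has a $2^{-N}$-net with at most $(3\cdot2^N)^R\le n_0$ points. So there is a function $z^j$ of $z$, with values on at most $n_j^3$ rays from the origin, such that $\|z^j-u^j\|\le2^{-N}\|u^j\|$. Estimate \eqref{error} remains true for $z^j$, with a larger $c$. Put $z^N=z$.

\emph{Step 4: chaining.}
Let $f:X\to X$ be positively homogeneous with $\|f\|_\Lip\le1$. It maps each ray into a line. So $f(z^0)$ takes its values in a subspace of dimension at most $n_0^3$, and $f(z^j)-f(z^{j-1})$ in one of dimension at most $n_j^4$ for $1\le j<N$. By \eqref{type}, \eqref{error} and \eqref{sumg},
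\begin{align*}
\ell(f(z))&\le\ell(f(z^0))+\sum_{j=1}^N\ell\big(f(z^j)-f(z^{j-1})\big)\\
&\le c4^N+c\sum_{j=0}^{N-1}2^{N+j}\|z-z^j\|_{L^2}\le c4^N .
\end{align*}
Taking $z$ uniformly distributed over a finite sequence and rescaling, we obtain $\|(f(x_j))\|_\g\le c4^N\|(x_j)\|_\g$.

For arbitrary $f\in{\rm Lip}_0(X,X)$, apply this to $x\mapsto\|x\|f(x/\|x\|)$. This map is positively homogeneous, and its Lipschitz constant is at most $3\|f\|_\Lip$.
\end{proof}

By adjusting $\dim H$ we see that Theorem \ref{thm:free}(a) is sharp, up to the value of $c$, in every large dimension. Taking $H=l^2$, we obtain spaces that satisfy the hypothesis of \cite[Theorem 1(ii)]{NV} with arbitrarily large $K$ and have $d_X\ge c^{-1}K\log K$. Thus the product formula of Theorem \ref{thm:exact} fails for free scalars, even up to a constant. Note that Theorem \ref{thm:free}(a) improves on the quadratic bound only when $\log\log n$ is small compared with $K$. We do not know whether $d_X\le cK\log(2K)$, with $K=K_*(X,X)$, holds independently of the dimension.

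\medskip
We now pass to other distributions. The characterization of Hilbert spaces in \cite{NV} is stated for symmetric variables with moments of all orders. Suppose only that the $\xi_j$ are i.i.d.\ with mean $0$ and variance $1$, and that \eqref{main} holds with $a_j=1$ and with $\xi_j$ in place of $\g_j$. Repeat each vector $N$ times and divide both sides by $\sqrt N$. The finite-dimensional central limit theorem, in which second moments converge, returns the Gaussian inequality with the same $K$. So again $C_2^\g(X)T_2^\g(Y)\le K$.

If the inequality is replaced by preservation of almost sure convergence, no moments are needed. For a symmetric random variable $\xi$ that is not almost surely zero, let
$$\Phi(s):=\E\min\{1,s^2\xi^2\}\qquad(s>0).$$
Let $p(\xi)\in[0,2]$ be the upper Matuszewska--Orlicz index of $\Phi$. This is the infimum of all $q>0$ for which $\Phi(\lambda s)/(\lambda^q\Phi(s))$ is bounded over $s>0$ and $\lambda\ge1$.

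\begin{theorem}\label{thm:series}
Let $X$ and $Y$ be Banach spaces, let $(\xi_j)_{j\ge1}$ be independent copies of such a variable $\xi$, and let $p=p(\xi)$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] If $\sum_j\xi_jx_j$ converges almost surely in $X$, then so does $\sum_j\xi_jf_j(x_j)$ in $Y$, for every bounded sequence $(f_j)$ in $\Lipo$.
\item[(ii)] If $\sum_j\xi_jx_j$ converges almost surely in $X$, then so does $\sum_j\xi_jf(x_j)$ in $Y$, for every radial $f\in\Lipo$.
\item[(iii)] Either $p<1$; or $1\le p<2$ and $Y$ has type $q$ for some $q>p$; or $p=2$, $X$ has cotype $2$ and $Y$ has type $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with three elementary facts. First, truncation shows that independent symmetric variables satisfy
\begin{equation}\label{subadd}
\E\min\Big\{1,\Big(\sum_j\zeta_j\Big)^2\Big\}\le\sum_j\E\min\{1,\zeta_j^2\}.
\end{equation}

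Second, $\Phi(s)\le\lambda^{-2}\Phi(\lambda s)+\PP(\lambda s|\xi|>1)$ for $\lambda\ge1$. If $p<2$, we can therefore fix $\lambda_0\ge1$ such that
\begin{equation}\label{tail}
\Phi(s)\le2\,\PP(\lambda_0s|\xi|>1)\qquad(s>0).
\end{equation}

Third, let $p>0$, $J\ge1$ and $0<\theta<1$. Then there are arbitrarily small $s>0$ with
\begin{equation}\label{index}
\Phi(2^js)\ge\theta\,2^{jp}\,\Phi(s)\qquad(j=1,\dots,J).
\end{equation}
Suppose not, and choose $0<q<p$ with $2^{J(q-p)}\ge\theta$. Every $s$ below some $s_0$ then admits $1\le j\le J$ with $\Phi(2^js)\le2^{jq}\Phi(s)$. Given $s>0$ and $\lambda\ge1$, iterate this until a point $s'\ge\min\{\lambda s,s_0\}$ is first reached. Since $\Phi$ is nondecreasing and at most $1$,
$$\Phi(s_0)\Phi(\lambda s)\le\Phi(s')\le(2^J\lambda)^q\Phi(s).$$
This contradicts the definition of $p$.

The implication (i)$\Rightarrow$(ii) is clear.

(iii)$\Rightarrow$(i): Let $\sum_j\xi_jx_j$ converge almost surely. By the Borel--Cantelli lemma, $\sum_j\PP(\|\xi_jx_j\|>t)<\infty$ for all $t>0$. If $p<2$, \eqref{tail} gives $\sum_j\Phi(\|x_j\|)<\infty$. If $p=2$, discard the terms of norm greater than $1$. An almost surely convergent series of uniformly bounded independent vectors converges in $L^2$ \cite[Chapter 6]{LT}. So cotype $2$ leads to the same conclusion.

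Put $y_j=f_j(x_j)$. We may assume that $\|y_j\|\le\|x_j\|$. Choose $q\in[1,2]$ such that $Y$ has type $q$ and either $q>p$ or $q=2$. Then $\E\min\{1,|s\xi|^q\}\le C\Phi(s)$, with $C$ independent of $s$. For $q>p$ this follows from
$$\min\{1,t^q\}\le4\sum_{i\ge0}2^{-iq}\min\{1,4^it^2\}\qquad(t\ge0).$$
Hence $\sum_j\E\min\{1,\|\xi_jy_j\|^q\}<\infty$. Almost surely, only finitely many terms $\xi_jy_j$ have norm greater than $1$. By type $q$, the truncated series converges in $L^q$, and therefore almost surely.

(ii)$\Rightarrow$(iii): Assume that (iii) fails. By a \emph{block} we mean a finite sequence $(x_j)$ in $X$ whose set of norms is $2$-lacunary, together with a unit vector $v_t\in Y$ for each norm $t$ that occurs. For a block put
$$S=\sum_j\xi_jx_j,\qquad S'=\sum_j\xi_j\|x_j\|v_{\|x_j\|}.$$
We claim that there is $\kappa>0$ such that, for every $0<\e<1$, there are blocks with arbitrarily small $\max_j\|x_j\|$ and
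\begin{equation}\label{block}
\PP(\|S\|>\e)\le\e,\qquad\PP(\|S'\|>1)\ge\kappa .
\end{equation}
Granting this, concatenate blocks for $\e=2^{-n}$, $n\ge1$, keeping the set of all norms $2$-lacunary. Take $f$ from \eqref{radial}. By L\'evy's maximal inequality and the Borel--Cantelli lemma, $\sum_j\xi_jx_j$ converges almost surely. But $\sum_j\xi_jf(x_j)$ is not Cauchy in probability, so (ii) fails. It remains to prove the claim.

\emph{The case $p=2$.}
By \eqref{index} there are $s_n\to0$ with $\Phi(2^ns_n)\ge(1-\frac1n)4^n\Phi(s_n)$. The function $\min\{1,t^2\}-\min\{4^{-n},t^2\}$ is nonnegative, and it is at least $\frac34\min\{1,t^2\}$ for $t\ge2^{1-n}$. Hence
$$\E\big(\min\{1,s_n^2\xi^2\}\one_{\{s_n|\xi|\ge2^{1-n}\}}\big)\le\frac4{3n}\Phi(s_n).$$
Let $\tau>0$, and consider the sum of $\lfloor\tau^2/\Phi(s_n)\rfloor$ independent copies of $s_n\xi$. By \eqref{subadd}, the contribution of the terms of modulus at least $2^{1-n}$ tends to $0$ in probability. The variance of the rest tends to $\tau^2$. By Lindeberg's theorem, the sum converges in distribution to $\tau\g_1$.

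Since $C_2^\g(X)T_2^\g(Y)=\infty$, there are $u_i$ and $y_k$, normalized as in the proof of Theorem \ref{thm:exact}, and $b>0$ such that $b\|(u_i)\|_\g\le\frac12\e^2$ and $b\|(y_k)\|_\g=2$. For each pair $(i,k)$ choose a different member $s$ of the sequence $(s_n)$, in such a way that the chosen numbers form a $2$-lacunary set. With $\tau=b\|u_i\|\|y_k\|$, put $\lfloor\tau^2/\Phi(s)\rfloor$ copies of $su_i/\|u_i\|$ into the block, and let $v_s=y_k/\|y_k\|$.

Let all the chosen numbers tend to $0$. As in \eqref{array}, $S$ and $S'$ converge in distribution to $b\sum_i\g_iu_i$ and $b\sum_k\g_ky_k$. The first inequality in \eqref{block} eventually holds by Markov's inequality. The second holds, with an absolute $\kappa$, by the Paley--Zygmund inequality and the equivalence of Gaussian moments.

\emph{The case $1\le p<2$.}
Here $Y$ has no type greater than $p$. By the Maurey--Pisier theorem \cite{MP}, for every $n$ there are unit vectors $y_1,\dots,y_n\in Y$ with $\|\sum_kb_ky_k\|\ge\frac12\|b\|_p$ for all $b\in\R^n$. Let $J$ be large and $n=4^J$. Choose small distinct $s_1,\dots,s_n$ that form a $2$-lacunary set and satisfy \eqref{index} with $\theta=\frac12$. Choose integers $N_k$ with
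$$\frac{\e^3}{2n}\le N_k\Phi(s_k)\le\frac{\e^3}n .$$
Fix a unit vector $u\in X$. The block consists of $N_k$ copies of $s_ku$ for each $k$, with $v_{s_k}=y_k$. Thus $S=\sum_kS_ku$ and $S'=\sum_kS_ky_k$, where the $S_k$ are independent and $S_k$ is a sum of $N_k$ independent copies of $s_k\xi$. The first inequality in \eqref{block} follows from \eqref{subadd}.

Let $t_j=2^{-j}/\lambda_0$. For $1\le j\le J$, L\'evy's inequality, \eqref{tail} and \eqref{index} give
$$\PP(|S_k|>t_j)\ge\tfrac14\min\big\{1,N_k\PP(s_k|\xi|>t_j)\big\}\ge\frac{2^{jp}\e^3}{32n}.$$
Multiply by $t_j^p-t_{j+1}^p\ge\frac12t_j^p$ and sum over $j$ and $k$. This shows that $W=\sum_k\min\{1,|S_k|^p\}$ has mean at least $J\e^3/(64\lambda_0^p)$. The variance of $W$ is at most its mean. For large $J$ we therefore have $\PP(\|S'\|>1)\ge\PP(W>2^p)\ge\frac12$.
\end{proof}

For $X=Y$, property (ii) thus characterizes the spaces isomorphic to a Hilbert space exactly when $p(\xi)=2$; otherwise $l^4$ has the property as well. The case $p(\xi)=2$ includes every $\xi$ of finite variance, and also tails of order $t^{-2}$. For symmetric $\alpha$-stable variables $p(\xi)=\alpha$. For them, the equivalence of (i) and (iii) with $\alpha<2$ amounts to the classical description of stable type \cite{MP}, \cite[Chapter 9]{LT}, on which the last part of the proof is modelled. The fact that the norm of $c_0$ does not preserve Rademacher series is also recorded in \cite[Proposition 2.9]{RC}.

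\medskip
Theorem \ref{thm:exact} has a linear predecessor, due to Pisier: every bounded family of operators from $X$ to $Y$ is $R$-bounded if and only if $X$ has cotype $2$ and $Y$ has type $2$. See \cite[Proposition 1.13]{AB}, and \cite[Remark 2.9]{KVW} for the Gaussian version. Its proof uses rank one operators, and the array \eqref{array} imitates such a family. Van Neerven and Veraar left open how finitely many operators could be related to a single Lipschitz function. For Gaussian sums, separation of scales does this directly.

Let $T_1,\dots,T_n:X\to Y$ be linear contractions, let $x_1,\dots,x_n\in X$ be nonzero, and let $\e>0$. Choose positive integers $N_j$ such that the numbers $\tau_j=\log(N_j^{-1/2}\|x_j\|)$ are at least $2/\e$ apart. Let $A$ be the piecewise affine operator-valued function on $\R$ with $A(\tau_j)=T_j$ that is constant outside the range of the $\tau_j$. Put $f(x)=A(\log\|x\|)x$ and $f(0)=0$. For $\|x\|\ge\|x'\|>0$,
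$$\|f(x)-f(x')\|\le\|x-x'\|+\e\|x'\|\log\frac{\|x\|}{\|x'\|}\le(1+\e)\|x-x'\| .$$
Now list each $N_j^{-1/2}x_j$ exactly $N_j$ times. The Gaussian sums of this list and of its image under $f$ are distributed as $\sum_j\g_jx_j$ and $\sum_j\g_jT_jx_j$.

\medskip
We finish with the application to $\g$-radonifying operators that motivated \cite{NV}. Let $(S,\mu)$ be a $\sigma$-finite measure space and write $L^2=L^2(S,\mu)$. Let $\phi=\sum_j\one_{S_j}\otimes x_j$ be a simple function, with disjoint sets of finite positive measure. It defines the operator $u_\phi h=\int_Sh\phi\,d\mu$, whose $\g$-radonifying norm is
$$\|u_\phi\|_{\g(L^2,X)}=\|(\mu(S_j)^{1/2}x_j)\|_\g .$$
The next result removes the assumption $\dim X=\infty$ from \cite[Theorem 3]{NV} and identifies the constant.

\begin{theorem}
Let $X$ and $Y$ be Banach spaces, let $\dim L^2=\infty$, and let $0<K<\infty$. The estimate
$$\|u_{f(\phi)}\|_{\g(L^2,Y)}\le K\|f\|_\Lip\|u_\phi\|_{\g(L^2,X)}$$
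holds for all $f\in\Lipo$ and all simple $\phi$ if and only if $C_2^\g(X)T_2^\g(Y)\le K$.
\end{theorem}

\begin{proof}
Sufficiency is a case of Theorem \ref{thm:exact}(i). For necessity, fix an infinite sequence of disjoint sets $S_j$ of finite positive measure, and let $a_j=\mu(S_j)^{-1/2}$. For $\phi=\sum_{j=1}^n\one_{S_j}\otimes a_jx_j$ the assumed estimate is \eqref{main}. So Theorem \ref{thm:exact}(ii) holds.
\end{proof}

For Lebesgue measure on $(0,T)$, the norm of $u_\phi$ is the $L^2$-norm of the Wiener integral of $\phi$. Hence, even for scalar step functions $\phi$, a uniform estimate for the Wiener integrals of $f(\phi)$ with $f\in{\rm Lip}_0(\R,Y)$ requires $Y$ to have type $2$, and its best constant is $T_2^\g(Y)$.

\end{document}
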